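\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Limits of One-Clock Barrier Certificates for Finite-Time Constrained Occupation Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xue and Ong bound the probability that a stochastic differential equation (SDE) accumulates a prescribed time in a target before a deadline and before becoming unsafe. Each of their certificates weights a barrier function by the exponential of one scalar clock. We study how far this design can be improved. We keep their stopping rule, but allow a nonlinear Lipschitz clock without resets, any smooth function of state and clock, and any continuous additive offset of finite variation. First, under a local nondegeneracy assumption, and when the required time is shorter than the horizon, all such certificates miss the true probability by a fixed positive amount. Second, the error can be arbitrarily close to one, already for Brownian motion with constant drift. On an explicit family with noise level $\nu$ and order $N$ passes through the target, one clock gives informative bounds exactly when the specification has a margin of order at least $\nu N$. Two clocks, and the system itself, need only $\nu\sqrt N$, up to a logarithmic factor.
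\end{abstract}

\section{Introduction}

An inspection or charging task is often completed over many visits to a region, and what matters is the total time spent there. Xue and Ong \cite{XO} developed barrier certificates for the probability that this time reaches a threshold $K$ within a horizon $H$, before any safety violation. Write $O_t$ and $I_t$ for the times spent inside and outside the target. Their three certificates multiply a function of the state by $e^{\lambda O_t}$, by $e^{-\lambda I_t}$, and by the two-speed weight $e^{\lambda(O_t-I_t)}$. They leave the conservativeness of these conditions open.

Several improvements suggest themselves. One can choose other speeds, let the speed depend on the state, replace the exponential by another function, or account more carefully for the additive drift. After all these changes the barrier still reads one scalar summary of the past, whereas the specification involves two. This does not by itself imply a loss. A certificate needs to be accurate only on typical runs, and its additive terms may depend on the entire past.

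We define a class of \emph{one-clock certificates} containing these improvements (Definition~\ref{def:cert} and Proposition~\ref{prop:contains}). The clock solves an autonomous Lipschitz equation driven by the state. The certificate is evaluated when the task is completed or the horizon ends, as in \cite{XO}. We prove three results about this class.
\begin{itemize}
\item \textbf{A Gap on Every Nondegenerate Instance.} Suppose that $0<K<H$, that the target has a null boundary, and that the noise is nondegenerate on a connected region joining the initial state to the interior and exterior of the target. Then all one-clock bounds stay a positive distance from the true probability, in any dimension (Theorem~\ref{thm:gap}).
\item \textbf{Nearly Vacuous Bounds.} There are scalar instances with probability close to $1$ on which every one-clock lower bound is at most slightly above $0$. The corresponding failure occurs for upper bounds (Theorem~\ref{thm:lower}).
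\item \textbf{A Sharp Margin.} On these instances, the margin needed by one clock is linear in the number of passes. We construct a certificate attaining this order, and a two-clock certificate with square-root dependence (Theorem~\ref{thm:upper}).
\end{itemize}

\subsection*{Related Work}

\noindent\textbf{Barrier Certificates.} Supermartingale bounds for safety go back to \cite{Kushner,Prajna}. Finite horizons are handled by additive drift \cite{Steinhardt} or by time-varying barriers \cite{Feng}. The latter perform considerably better than time-invariant barriers in the discrete-time experiments of \cite{Mazouz}. The works closest to ours are \cite{XO} and its discrete-time counterpart \cite{XWO}, which give sufficient conditions for occupation properties.

\noindent\textbf{Completeness Results.} Xue \cite{Xue} proved that time-varying barriers certify every strict upper bound on a finite-horizon exit probability, for uniformly elliptic SDEs on regular domains. Thus one clock, namely time, suffices for that problem. Complete certificates for almost-sure temporal properties of SDEs appear in \cite{Kordabad}.

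\noindent\textbf{Differences and Borrowed Ideas.} Theorem~\ref{thm:gap} shows that the completeness in \cite{Xue} has no one-clock analogue for occupation time. Our lower bounds do not depend on a polynomial degree or a template. Counting clocks as a resource is familiar from timed automata \cite{HKW}. Cutting and rejoining runs adapts the crossing-sequence method \cite{Hennie}. Reading a martingale bound as a pathwise inequality follows the viewpoint of \cite{BN}, and Theorem~\ref{thm:upper} uses a periodic corrector as in homogenization \cite{BLP}.

\noindent\textbf{Organization.} Section~\ref{sec:pre} defines the certificates and proves a splicing lemma. Section~\ref{sec:main} states the theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} discusses their scope. The theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notations:} $1_A$ is the indicator of $A$, and $\PP_x$ is the law of the system started at $x$. A null set is a Borel set of Lebesgue measure zero.

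\subsection{Problem Statement}

Consider $dX_t=f(X_t)dt+\sigma(X_t)dW_t$ in $\R^n$, with locally Lipschitz coefficients, generator $\mathcal L$, and $X_0=x_0$. The safe set $\X\ni x_0$ is open and bounded, and the target $\T\subset\X$ is compact. Let $\tau_{safe}$ be the exit time from $\X$, and let $\tilde X_t=X_{t\wedge\tau_{safe}}$. The \emph{counters} are $C_t=(O_t,I_t)$, where
\[
O_t=\int_0^t1_\T(\tilde X_s)\,ds,\qquad I_t=t-O_t .
\]
Throughout, $0<K<H$ and $J=H-K$. Set
\[
S=\{O_H\ge K\},\qquad \tau=\inf\{t:O_t=K\}\wedge H,
\]
and $p=\PP(S)$. Counters $(o,i)$ are \emph{undecided} if $o<K$ and $o+i<H$. For these, the remaining probability of success is
\[
u(x,o,i)=\PP_x(o+O_{H-o-i}\ge K).
\]

\begin{problem}
Determine how closely certificates with one clock can bound $p$.
\end{problem}

\subsection{One-Clock Certificates}

A \emph{clock} is the solution of $\dot Y_t=g(\tilde X_t,Y_t)$ with $Y_0=y_0\in\R$. Here $g$ is Borel, $g(\cdot,0)$ is bounded, and $g$ is Lipschitz in $y$ uniformly in $x$. We also require $g$ to be continuous in $x$ at every point of $\X\setminus\Sigma$, for some null set $\Sigma$. For $v\in C^{2,1}(\overline\X\times\R)$, put $\G v=1_\X\mathcal Lv+g\,\partial_yv$ and define the \emph{score}
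\begin{equation}\label{eq:score}
Z_t=v(\tilde X_t,Y_t)-\int_0^t\G v(\tilde X_s,Y_s)\,ds .
\end{equation}
The clock is bounded on $[0,H]$. By It\^o's formula, $Z$ is a martingale and is constant after $\tau_{safe}$.

\begin{definition}[One-Clock Certificate]\label{def:cert}
The triple $(g,y_0,v)$ is an \emph{upper certificate} if $Z_\tau\ge1_S$ almost surely, and a \emph{lower certificate} if $Z_\tau\le1_S$ almost surely. Its \emph{value} is $Z_0=v(x_0,y_0)$. Two-clock certificates are defined in the same way with $Y_t\in\R^2$.
\end{definition}

Optional stopping shows that the value is an upper, respectively lower, bound on $p$. Additive offsets do not enlarge the class.

\begin{proposition}[Offsets]\label{prop:contains}
Let $\Psi$ be continuous, adapted and of finite variation, with $\Psi_0$ constant. Suppose that $v(\tilde X,Y)+\Psi$, stopped at $\tau$, is a supermartingale with terminal value at least $1_S$. Then $(g,y_0,v+\Psi_0)$ is an upper certificate. The analogous statement holds for submartingales and lower certificates. In particular, if $\partial\T$ is null, every bound from Theorems 1--3 of \cite{XO} is the value of a one-clock certificate.
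\end{proposition}

\begin{proof}
Up to $\tau$, the process $v(\tilde X,Y)+\Psi-Z$ is a continuous supermartingale of finite variation, so it is nonincreasing. Hence $Z_\tau+\Psi_0\ge v(\tilde X_\tau,Y_\tau)+\Psi_\tau\ge1_S$. The other case is symmetric.

For the last claim, let $v_0$ be the barrier in \cite{XO}, with the constants $\lambda,\beta,\delta,\delta_W$ defined there. Consider
\begin{gather*}
e^{-\lambda K}\Big(e^{\lambda O_t}v_0(\tilde X_t)+\tfrac\beta\lambda(e^{\lambda H}-e^{\lambda t})\Big),\\
\frac{e^{-\lambda I_t}v_0(\tilde X_t)-|\beta|(H-t)-\delta}{1-\delta},\\
\frac{e^{\lambda(O_t-I_t)}v_0(\tilde X_t)+\beta\int_{t\wedge K}^Ke^{-\lambda s}ds-\delta_W}{e^{\lambda K}-\delta_W}.
\end{gather*}
The drift and sink conditions of the respective theorems make the first a supermartingale and the others submartingales. The terminal inequalities follow from the bounds on $v_0$, because $\tau\ge K$, $\tilde X_\tau\in\T$ on $S$, and $I_\tau>J$ off $S$. The initial values are the three bounds.
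\end{proof}

\subsection{Splicing Runs}

\begin{assumption}\label{ass}
The set $\partial\T$ is null. There is a connected open set $U$ with $x_0\in U\subset\X$ that meets both $\operatorname{int}\T$ and $\X\setminus\T$, and on which $\sigma\sigma^\top$ is positive definite.
\end{assumption}

We use two standard facts. By the support theorem \cite[Ch.~I]{Bass}, for every continuous $\omega:[0,t]\to U$ and $\epsilon>0$, the system started at $\omega(0)$ stays within $\epsilon$ of $\omega$ with positive probability. By Krylov's estimate \cite[Ch.~2]{Krylov}, it almost surely spends zero time in a given null set before leaving $U$.

We treat both kinds of certificate together. For an upper certificate, set $E=S$ and $w=u$. For a lower certificate, replace $v$ by $1-v$, and set $E=S^c$ and $w=1-u$. In this \emph{normalized form}, $Z_\tau\ge1_E$. Consequently, for every stopping time $\rho$,
\begin{equation}\label{eq:dom}
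Z_\rho\ge w(\tilde X_\rho,C_\rho)\quad\text{a.s. on }\{\rho<\tau\}.
\end{equation}

A \emph{piece} is a continuous path in $U$ of finite duration, possibly zero, that spends zero time in $\Sigma\cup\partial\T$. A \emph{splice} $\omega$ is a finite sequence of pieces whose endpoints need not match. Running the counters from $(0,0)$ and the clock from $y_0$ through the pieces defines $C(\omega)$ and $Y(\omega)$. Formula \eqref{eq:score}, with the last point $x(\omega)$ of the last piece, defines $Z(\omega)$.

\begin{lemma}[Splicing]\label{lem:splice}
Under Assumption~\ref{ass}, consider a normalized certificate and a splice $\omega$ with undecided counters. If $w\ge a$ on a neighborhood of $(x(\omega),C(\omega))$, then $Z(\omega)\ge a$. In particular, $Z(\omega)\ge0$.
\end{lemma}

\begin{proof}
Join $x_0$ to the first piece, and each piece to the next, by fixed paths in $U$, each traversed in time $1/k$. The resulting continuous path has some duration $t_k$. By the two facts above, for large $k$ there is a run within $1/k$ of it that is a piece and does not violate \eqref{eq:dom} at $t_k$.

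As $k\to\infty$, the connecting intervals contribute $O(1/k)$ to every integral. On the other intervals, the run converges uniformly to the given pieces. The functions $1_\T$, $g$ and $\G v$ are bounded on the relevant compact set, and are continuous wherever $x\notin\Sigma\cup\partial\T$. Dominated convergence and Gr\"onwall's inequality show that the state, counters, clock and score at $t_k$ converge to those of $\omega$. For large $k$ we therefore have $t_k<\tau$ and $Z_{t_k}\ge a$.
\end{proof}

\section{Limits of One-Clock Verification}\label{sec:main}

\subsection{A Gap via Colliding Runs}

\noindent\textbf{Intuition for Theorem~\ref{thm:gap}:}
Take three runs that divide the same amount of time differently between the target and its complement. Two of their clocks end on the same side of $y_0$, so one clock passes through the final reading of the other. This produces two histories with equal clocks and different counters. Under any common continuation their scores differ by the same constant. The difference between their success probabilities depends on the continuation, so the certificate cannot be accurate on both.

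\begin{theorem}[Gap on Every Nondegenerate Instance]\label{thm:gap}
Let $0<K<H$ and let Assumption~\ref{ass} hold. There is $\gamma>0$, depending only on the instance, such that every one-clock upper certificate has value at least $p+\gamma$ and every one-clock lower certificate has value at most $p-\gamma$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Sharp Margins via Repeated Passes}

The constant $\gamma$ can be very small. To see how large the gap can be, take an integer $N\ge2$, a noise level $\nu>0$ and a \emph{margin} $r$ with
\begin{equation}\label{eq:range}
32\,\nu\sqrt{N\log N}\le r\le 1/20 .
\end{equation}
Let $dX_t=dt+\nu\,dW_t$, with $x_0=0$, $\X=(-2,6N+1)$ and $H=4N$. Define instances A and B by
\begin{align*}
\T_A&=[2N,4N]\cup\bigcup_{k=0}^{N-1}[2k,2k+1],& K_A&=3N-r,\\
\T_B&=\overline{[-1,6N]\setminus\T_A},& K_B&=N+r .
\end{align*}
The noiseless run exceeds the threshold by $r$ in A, and falls short by $r$ in B.

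\noindent\textbf{Intuition for Theorem~\ref{thm:lower}:}
An informative certificate must have a clock that advances in step on many runs. Two such runs can be cut at common clock readings into order $N$ interchangeable blocks. Scores are nonnegative on all mixtures, so a typical exchange changes the score by $O(1/N)$. The noise makes many exchanges change a counter by order $\nu$. About $r/\nu$ exchanges therefore reverse the outcome, while changing the score by only $O(r/(\nu N))$.

\begin{theorem}[Linear Margin Is Necessary]\label{thm:lower}
There is an absolute constant $\kappa_0$ such that the following hold under \eqref{eq:range}.
\begin{enumerate}
\item \textbf{Instance A:} $p\ge1-4N^{-2}$, but every one-clock lower certificate has value at most $\kappa_0\,r/(\nu N)$.
\item \textbf{Instance B:} $p\le4N^{-2}$, but every one-clock upper certificate has value at least $1-\kappa_0\,r/(\nu N)$.
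\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\noindent\textbf{Intuition for Theorem~\ref{thm:upper}:}
A clock that follows the state with a restoring force can measure the timing error of each pass. Charging the absolute errors to the score costs order $\nu N$. Two clocks can retain the signed sums of these errors and benefit from their cancellation.

\begin{theorem}[Matching Certificates]\label{thm:upper}
There is an absolute constant $\kappa_1$ such that, under \eqref{eq:range}, instance A has a lower certificate of value at least $1-\epsilon$ and instance B has an upper certificate of value at most $\epsilon$, in each of the following cases.
\begin{enumerate}
\item \textbf{One Clock:} $\epsilon=\kappa_1\,\nu N/r$.
\item \textbf{Two Clocks:} $\epsilon=64\,\nu^2N/r^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Within \eqref{eq:range}, the best one-clock lower bound for A and upper bound for B thus become exact as $r/(\nu N)\to\infty$ and become vacuous as $r/(\nu N)\to0$.

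\section{Examples}\label{sec:ex}

\begin{example}
The case studies in \cite{XO} are scalar, with $\sigma(x)=x$. Their initial states are $0.5$ and $0.9$, and their targets are $[-0.1,0.1]$ and $[0.1,0.5]$. With safe set $(-1,1)$, both satisfy Assumption~\ref{ass} for $U=(0,1)$. By Theorem~\ref{thm:gap}, no sequence of degrees, weights or single clocks makes either bound converge to the true probability.
\end{example}

\begin{example}
Take $\nu=1/N$ and $r=N^{-1/4}$, which satisfy \eqref{eq:range} for large $N$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following estimates for the best bounds.
\begin{center}
\begin{tabular}{lcc}
\hline
 & A (lower bounds) & B (upper bounds)\\
\hline
True $p$ & $\ge1-4N^{-2}$ & $\le4N^{-2}$\\
Two clocks & $\ge1-64N^{-1/2}$ & $\le64N^{-1/2}$\\
One clock & $\le\kappa_0N^{-1/4}$ & $\ge1-\kappa_0N^{-1/4}$\\
\hline
\end{tabular}
\end{center}
The worst-case error of the best one-clock bound is therefore $1$ on both sides, the same as for the trivial bounds $0$ and $1$.
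\end{example}

\section{Conclusion}\label{sec:con}

Part of the conservativeness of the certificates in \cite{XO} comes from their use of a single clock. This part is positive whenever Assumption~\ref{ass} holds and $0<K<H$. Over repeated passes it can make the bounds nearly vacuous, and on our family it forces a margin of exactly the order $\nu N$.

The lower bounds do not cover clocks with resets, sums of functions of different clocks, or arguments that stop at additional path-dependent times. The two-clock certificate in Theorem~\ref{thm:upper} is such a sum. We leave open how accurate these sums are in general.

\section*{Appendix}

\paragraph{\textbf{Proof of Theorem~\ref{thm:gap}}}
\begin{proof}
Take a normalized certificate and let $\epsilon=Z_0-\PP(E)$ be its error. We bound $\epsilon$ from below.

\textbf{Step 1: Steering Estimates.}
Choose open balls $B_1$ and $B_0$ with closures in $U\cap\operatorname{int}\T$ and $U\setminus\T$, respectively. Choose a connected open set $U_0$, with compact closure in $U$, that contains $x_0$ and both closed balls. A run is \emph{steered to $B_j$ in time $s$} if it stays in $U$ on $[0,H]$ and lies in $B_j$ on $[s,H]$.

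The probability of an open set of paths is lower semicontinuous in the starting point. The support theorem and compactness therefore give $q(s)>0$ with two properties. Steering to either ball has probability at least $q(s)$ from every point of $U_0$. From $\{x_0\}\cup B_0\cup B_1$, the same holds with the run confined to $U_0$.

Set $\eta=\min(K,J)/20$ and $q_1=q(\eta/4)$. Fix $0<s\le\eta/8$ so that, from every point of $B_1$, the system stays in $\T$ for time $3s$ with probability at least $1-q_1/2$. Put $q_2=q(s)$. For $x\in U_0$ and undecided $(o,i)$, we have:
\begin{enumerate}
\item[(a)] $u=0$ if $i>J$;
\item[(b)] $u\ge q_1$ if $i<J-\eta/4$, by steering to $B_1$;
\item[(c)] $u\le1-q_1$ if $o<K-\eta/4$, by steering to $B_0$;
\item[(d)] $u\ge1-q_1/2$ if $x\in B_1$, $o>K-3s$ and $i<J$.
\end{enumerate}
None of these constants depends on the certificate.

\textbf{Step 2: A Collision of Clocks.}
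For $a\in\{1,3,5\}$, let $A_a$ be the event that the run stays in $U_0$ until $6\eta$, lies in $B_1$ on $[s,a\eta]$, and lies in $B_0$ on $[a\eta+s,6\eta]$. The Markov property gives $\PP(A_a)\ge q_2^2$. On $A_a$ we have $|O_{6\eta}-a\eta|\le s$. Hence, for two runs with different values of $a$, each has a counter at time $6\eta$ exceeding that of the other by at least $\eta$.

For independent runs $X,X'$, put
\[
\rho=\inf\{t:Y_t=Y'_{6\eta}\}\wedge6\eta .
\]
Say that they \emph{collide} if both stay in $U_0$ until $6\eta$, if $Y_\rho=Y'_{6\eta}$, and if some coordinate of $C'_{6\eta}-C_\rho$ is at least $\eta$.

Consider three independent runs lying in $A_1,A_3,A_5$, respectively. Two of their final clock readings are weakly on the same side of $y_0$, so one of these lies between $y_0$ and the other. Clocks are continuous and counters are nondecreasing, so one of the six ordered pairs collides. By symmetry, $X$ and $X'$ collide with probability at least $q_2^6/6$.

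\textbf{Step 3: Two Histories with Small Error.}
For a splice $\omega$, write $D(\omega)=Z(\omega)-w(x(\omega),C(\omega))$. Given $X'$, the time $\rho<\tau$ is a stopping time for $X$. Thus $D(X|_{[0,\rho]})$ and $D(X'|_{[0,6\eta]})$ are conditional means of $Z_\tau-1_E$ for the respective runs. Both are nonnegative and have mean $\epsilon$.

We can therefore fix histories $\omega,\omega'$ from a collision with
\[
D(\omega)+D(\omega')\le12\epsilon/q_2^6 .
\]
We choose them outside the exceptional sets, so that both are pieces and $Z_\tau\ge1_E$ holds for almost every continuation of each. Write their counters as $(o,i)$ and $(o',i')$. Then $o'\ge o+\eta$ or $i'\ge i+\eta$. Since $Y(\omega)=Y(\omega')$, formula \eqref{eq:score} shows that
\[
\alpha=Z(\omega'\zeta)-Z(\omega\zeta)
\]
is the same for every piece $\zeta$.

\textbf{Step 4: Incompatible Continuations.}
Set $\delta=12\epsilon/q_2^7$. Continue $\omega$ for a fixed time $t\in[s,H]$, and consider the event that the continuation $\zeta$ follows the steering to $B_j$ in time $s$. This event has probability at least $q_2$. Suppose that $\omega\zeta$ and $\omega'\zeta$ are undecided on it. Given $\omega$, the variable $Z_\tau-1_E$ is nonnegative with mean $D(\omega)$. Hence the event contains a piece $\zeta$ with $D(\omega\zeta)\le\delta$. If $w\ge a$ near the end of $\omega'\zeta$ and $w\le b$ at the end of $\omega\zeta$, Lemma~\ref{lem:splice} gives
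\begin{equation}\label{eq:alpha}
\alpha\ge a-b-\delta .
\end{equation}
Exchanging the histories gives the corresponding bound for $-\alpha$. In all three choices below the counters remain undecided, since both histories have duration at most $6\eta$.

First steer to $B_0$ with $t=J+\eta$. Both outside counters end above $J$. By (a), $w$ equals the same constant near both ends. Applying \eqref{eq:alpha} in both directions gives $|\alpha|\le\delta$.

If $o'\ge o+\eta$, next steer to $B_1$ with $t=K-o'-s$. The inside counter of $\omega'\zeta$ lies in $[K-2s,K-s]$, and that of $\omega\zeta$ is at most $K-\eta$. Thus (d) and (c) apply, respectively.

If instead $i'\ge i+\eta$, steer to $B_0$ with $t=J-i'+2s$. The outside counter of $\omega'\zeta$ is at least $J+s$, and that of $\omega\zeta$ is at most $J-3\eta/4$. Thus (a) and (b) apply, respectively.

In either case, the values of $w$ near the two ends are separated by $q_1/2$, in an order that does not depend on $\zeta$. Continuing the history with the smaller value gives $|\alpha|\ge q_1/2-\delta$. Hence $\delta\ge q_1/4$, and the theorem holds with $\gamma=q_1q_2^7/48$.
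\end{proof}

\paragraph{\textbf{Estimates for Instances A and B}}
From now on, $E$ denotes failure in A and success in B. In both instances, $O_t$ denotes the time that the unstopped process spends in $\T_A$, and $I_t=t-O_t$. Assumption~\ref{ass} holds with $U=(-1,6N)$. Along pieces, the counters of B are those of A in reverse order. Put $\ell(x)=\int_0^x1_{\T_A}$. Note that \eqref{eq:range} implies $\nu\le1/16$ and $\nu^2\le r/8$.

For Borel $h$ with $0\le h\le1_{\T_A}$, define $\varphi_h$ by $\varphi_h(0)=0$ and
\[
\varphi_h'(x)=\frac2{\nu^2}\int_0^\infty e^{-2z/\nu^2}h(x-z)\,dz .
\]
Then $0\le\varphi_h'\le1$ and $\mathcal L\varphi_h=h$ almost everywhere. Integrating this equation gives $|\varphi_h(x)-\int_0^xh|\le\nu^2/2$. Write $\varphi$ for the case $h=1_{\T_A}$. Since $\varphi'$ is Lipschitz, It\^o's formula applies, and under $\PP_x$ it gives
\begin{equation}\label{eq:ito}
\Big|O_t-\ell(X_t)+\ell(x)+\nu\!\int_0^t\!\varphi'(X_s)dW_s\Big|\le\nu^2 .
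\end{equation}

Call a run \emph{regular} if $\nu W_t$ and $\nu\int_0^t\varphi'(X_s)dW_s$ stay in $[-r/8,r/8]$ until $H$. By the exponential martingale inequality, this fails with probability at most $4e^{-r^2/(512\nu^2N)}\le\theta:=4N^{-2}$. A regular run satisfies, for $t\le H$,
\begin{equation}\label{eq:reg}
\begin{gathered}
|X_t-x-t|\le r/8,\quad |O_t-\ell(X_t)+\ell(x)|\le r/4,\\
|O_t-\ell(x+t)+\ell(x)|\le3r/8 .
\end{gathered}
\end{equation}

Starting from $0$, almost surely on $E$ we have
\begin{equation}\label{eq:bad}
\max\{|X_t-t|,\ \ell(t)-O_t\}\ge r\quad\text{at }t=\tau\wedge\tau_{safe}.
\end{equation}
Indeed, an exit by time $H$ gives $|X_t-t|\ge2$. Failure in A without an exit gives $O_H<\ell(H)-r$. Success in B gives $I_\tau\ge N+r$, whereas $\tau-\ell(\tau)\le N$.

Finally, define the \emph{deviation} of $(x,o,i)$ by
\[
\xi=(\xi_1,\xi_2)=\big(\ell(x)-o,\ i-x+\ell(x)\big).
\]
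Suppose $-1/2<x<N+1$ and $o+i<N+r$. The counters are then undecided in both instances. We have $o+i-x=\xi_2-\xi_1\le2N$, and $\ell(H-z)=3N-\max(z,0)$ for $z\le2N$. Hence the noiseless continuation ends with total time
\[
o+\ell(x+H-o-i)-\ell(x)=3N-\max(\xi_1,\xi_2)
\]
in $\T_A$. A regular continuation stays in $U$ and changes this total by at most $3r/8$. In this range, therefore,
\begin{equation}\label{eq:force}
\max(\xi_1,\xi_2)>2r\ \Longrightarrow\ w\ge1-\theta .
\end{equation}
These conditions are open, as Lemma~\ref{lem:splice} requires.

\paragraph{\textbf{Proof of Theorem~\ref{thm:lower}}}
\begin{proof}
By \eqref{eq:reg} and \eqref{eq:bad}, $\PP(E)\le\theta$, which proves the claims about $p$. Take a normalized certificate with $Z_0=1-\epsilon$. Then $\epsilon\le1$, and we must show that $\epsilon\le\kappa_0r/(\nu N)$. Since $r/(\nu N)\ge N^{-1/2}$, we may assume that $N$ exceeds an absolute constant and that $\epsilon\ge N^{-1/2}$. In particular, $\epsilon\ge4\theta$, and \eqref{eq:range} makes $\nu$ as small as needed.

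\textbf{Step 1: Good Runs Have Separated Clocks.}
Call a run \emph{good} if it is regular, is a piece on $[0,N]$, and satisfies $Z_t\le1-\epsilon/2$ there. Since $\tau>N$, the martingale $Z$ is nonnegative on $[0,N]$. The maximal inequality shows that good runs have probability at least
\[
1-\frac{1-\epsilon}{1-\epsilon/2}-\theta\ge\epsilon/4 .
\]
We claim that any good runs $\omega,\omega'$, possibly equal, satisfy
\begin{equation}\label{eq:sep}
Y_s(\omega)\ne Y_t(\omega')\quad\text{if }0\le s,\ s+2\le t\le N .
\end{equation}
Suppose that equality holds. Form one splice from $\omega|_{[0,s]}$ followed by the single point $\omega'(t)$. Form another from $\omega'|_{[0,t]}$ followed by the point $\omega(s)$. Their scores sum to $Z_s(\omega)+Z_t(\omega')\le2-\epsilon$.

The interval $[s,t]$ contains length at least $1$ of $\T_A$ and of its complement. By \eqref{eq:reg}, the first splice has $\xi_1\ge1-r/2$ and the second has $\xi_2\ge1-r/2$. By \eqref{eq:force} and Lemma~\ref{lem:splice}, both scores are at least $1-\theta$. This contradicts $\epsilon\ge4\theta$.

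\textbf{Step 2: Common Cutting Levels.}
By \eqref{eq:sep} with $s=0$, the sign of $Y_t-y_0$ on $[2,N]$ is constant along a good run. After replacing $Y$ by $-Y$ if necessary, the set $\Omega_+$ of good runs with positive sign has probability at least $\epsilon/8$.

For $\omega,\omega'\in\Omega_+$ and $s+2\le t\le N$, we have $Y_s(\omega)<Y_t(\omega')$. Otherwise the clock of $\omega$ would attain the value $Y_t(\omega')$ by time $s$, contrary to \eqref{eq:sep}.

Fix $\omega^*\in\Omega_+$. Put $m=\lfloor N/14\rfloor$ and $y_k=Y_{10k}(\omega^*)$ for $1\le k\le m$. Then $y_0<y_1<\dots<y_m$. Let $\rho_k$ be the first time the clock reaches $y_k$, with $\rho_0=0$. On $\Omega_+$ we have $|\rho_k-10k|<2$. The $k$th \emph{block} of a run is its restriction to $[\rho_{k-1},\rho_k]$. On $\Omega_+$, this block has duration between $6$ and $14$ and carries the clock from $y_{k-1}$ to $y_k$.

\textbf{Step 3: Blocks Differ by Order $\nu$.}
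Set $a=1/100$. We first show that, for small $\nu$,
\begin{equation}\label{eq:anti}
\PP_x(|O_t-z|\le3a\nu)\le1/16
\end{equation}
for all $x\in[-1,N]$, $t\in[6,14]$ and $z\in\R$.

The definition of $\varphi$ gives $|\varphi'(y)-1_{\T_A}(y)|\le e^{-2\operatorname{dist}(y,\mathbb Z)/\nu^2}$. Since $X_s=x+s+\nu W_s$, it follows that
\[
\mathbb E_x\int_0^{14}|\varphi'(X_s)-1_{\T_A}(x+s)|^2ds\to0
\]
as $\nu\to0$, uniformly in $x$ and $N$. By \eqref{eq:ito}, with probability tending uniformly to one, $O_t$ is within $a\nu$ of
\[
\ell(x+t+\nu W_t)-\ell(x)-\nu\int_0^t1_{\T_A}(x+s)\,dW_s .
\]
Let $t_1$ and $t_0$ be the lengths of $[x,x+t]$ inside and outside $\T_A$. Both are at least $2$. Given $W_t$, the last integral is Gaussian with variance $t_0t_1/(t_0+t_1)\ge1$. The probability in \eqref{eq:anti} is thus at most $8a/\sqrt{2\pi}+o(1)$, which proves \eqref{eq:anti}.

Let $\Delta_k$ be the increment of $(O,I)$ over block $k$, and let $\Delta_k^*$ be its value for $\omega^*$. Call block $k$ \emph{close} if $\rho_k\le N$, $X_{\rho_{k-1}}\in[-1,N]$ and $\|\Delta_k-\Delta_k^*\|_\infty\le a\nu$. A close block has duration within $2a\nu$ of the fixed time $\|\Delta_k^*\|_1$. So the increment of $O$ over that fixed time after $\rho_{k-1}$ is within $3a\nu$ of a fixed number.

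By \eqref{eq:anti} and the strong Markov property, block $k$ is close with conditional probability at most $1/16$, given the run up to $\rho_{k-1}$. The probability of at least $m/2$ close blocks is therefore at most $2^m16^{-m/2}=2^{-m}<\epsilon/8$. Fix $\omega\in\Omega_+$ with fewer than $m/2$ close blocks.

\textbf{Step 4: Exchanging Blocks.}
For $Q\subset\{1,\dots,m\}$, define a splice $\omega^*_Q$ as follows. Take the $m$ blocks of $\omega^*$, replace those indexed by $Q$ with the blocks of $\omega$, and finish with the endpoint of the $m$th block of $\omega^*$. Define $\omega_Q$ with the roles exchanged.

Each block starts from the same clock reading as in its own run, so its contribution to the integral in \eqref{eq:score} is unchanged. Hence there are $z_k\in\R$ and $d_k\in\R^2$ with
\begin{align*}
(Z,\xi)(\omega^*_Q)&=(Z,\xi)(\omega^*_\emptyset)+\textstyle\sum_{k\in Q}(z_k,d_k),\\
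(Z,\xi)(\omega_Q)&=(Z,\xi)(\omega_\emptyset)-\textstyle\sum_{k\in Q}(z_k,d_k).
\end{align*}
Here $\|d_k\|_\infty=\|\Delta_k(\omega)-\Delta_k^*\|_\infty$. For $Q=\emptyset$, both splices have $Z\le1-\epsilon/2$ and $\|\xi\|_\infty\le3r/8$.

All these splices have duration at most $14m\le N$, so their scores are nonnegative by Lemma~\ref{lem:splice}. Take $Q=\{k:z_k<0\}$ in the first line and $Q=\{k:z_k>0\}$ in the second. This gives
\[
\textstyle\sum_k|z_k|\le2 .
\]
Thus at least $m/4$ indices have both $|z_k|\le8/m$ and $\|d_k\|_\infty>a\nu$. For at least $m/16$ of them, the same coordinate of $d_k$ has modulus above $a\nu$ and has the same sign.

Let $j=\lceil3r/(a\nu)\rceil\le301r/\nu$. If $j\le m/16$, let $Q$ consist of $j$ such indices. One of $\omega_Q^*$ and $\omega_Q$ then has $\max(\xi_1,\xi_2)\ge3r-3r/8>2r$. By \eqref{eq:force} and Lemma~\ref{lem:splice},
\[
1-\theta\le1-\epsilon/2+8j/m ,
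\]
so $\epsilon\le32j/m$. This inequality is trivial if $j>m/16$. Since $m=\lfloor N/14\rfloor$, the theorem follows.
\end{proof}

\paragraph{\textbf{Proof of Theorem~\ref{thm:upper}}}
\begin{proof}
It suffices to construct scores with $Z_\tau\ge1_E$ and $Z_0\le\epsilon$. Scores are constant after $\tau_{safe}$, so we only consider $t\le H\wedge\tau_{safe}$ and use \eqref{eq:bad}.

\textbf{Step 1: A Tracking Clock.}
Write $z=x-y$, and let $b=b(z)$ be $z$ truncated to $[-1/2,1/2]$. Take $g=1+b$ and $y_0=0$. In the coordinates $(z,y)$, the operator on $\X$ is
\[
\G=(1+b)\partial_y-b\,\partial_z+\tfrac{\nu^2}2\partial_z^2 .
\]
Put $R=\sqrt{z^2+\nu^2}$. Then $bR'\ge|b|-\nu$ and $0\le R''\le1/\nu$.

Fix a smooth, nondecreasing, eventually constant function $\Theta$ with $\Theta(s)=s$ for $s\le1/8$ and $\Theta(s)\le\min(s,1/5)$. Set $F=\Theta(R)$. Then $\nu\le F\le|b|+\nu$. Moreover $F'=O(1)$ and $F''=O(1/\nu)$, with absolute constants.

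\textbf{Step 2: A Periodic Corrector.}
Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$ and $\int\chi=3$. For $|y|\le1/2$, set
\[
G(y,F)=3Fy-F\int_0^{y/F}\chi(s)\,ds .
\]
Near $y=\pm1/2$ this equals $3F(y\mp1/2)$, so its $1$-periodic extension in $y$ is smooth. Write $\bar\chi=\chi(\operatorname{dist}(y,\mathbb Z)/F)$. Direct computation gives
\[
\partial_yG=3F-\bar\chi,\qquad |G|\le3F,
\]
together with $\partial_FG=O(1)$ and $\partial_F^2G=O(1/F)$.

Let $V=\kappa R+2G(y,F(z))$ with $\kappa\ge7$, so that $V\ge|z|$. Since $1\le2(1+b)\le3$, the estimates above give an absolute constant $\kappa_2$ with
\[
\G V\le-\bar\chi-(\kappa-\kappa_2)|b|+\kappa_2\kappa\nu .
\]
Choose $\kappa=\kappa_2+18$ and $v=(V+\kappa_2\kappa\nu H)/r$. Then
\begin{equation}\label{eq:pay}
rZ_t\ge|X_t-Y_t|+\int_0^t(\bar\chi+18|b|)\,ds .
\end{equation}
Also $Z_0=\kappa\nu(1+4\kappa_2N)/r\le\kappa_1\nu N/r$ for an absolute constant $\kappa_1$.

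\textbf{Step 3: The Terminal Inequality.}
We have $|Y_t-t|\le\int_0^t|b|\,ds$, so \eqref{eq:pay} gives $rZ_t\ge|X_t-t|$.

If $1_{\T_A}(x)\ne1_{\T_A}(y)$, then $\operatorname{dist}(y,\mathbb Z)\le|z|$. When $|z|\le1/16$ we have $F=R\ge|z|$, and hence $\bar\chi=1$. When $|z|>1/16$ we have $16|b|\ge1$. Thus $|1_{\T_A}(x)-1_{\T_A}(y)|\le\bar\chi+16|b|$ in all cases. Using $\ell(Y_t)=\int_0^t1_{\T_A}(Y_s)(1+b)\,ds$, we obtain
\begin{align*}
\ell(t)-O_t&\le|t-Y_t|+\ell(Y_t)-O_t\\
&\le\int_0^t(\bar\chi+18|b|)\,ds\le rZ_t .
\end{align*}
Since $Z\ge0$, inequality \eqref{eq:bad} yields $Z_\tau\ge1_E$. This proves the first case.

\textbf{Step 4: Two Clocks.}
Choose a continuous $h$ with $0\le h\le1_{\T_A}$ and $\int(1_{\T_A}-h)\le\nu^2$. Use clocks $y_1,y_2$ with speeds $1$ and $h(x)$, both started at zero. Put $z_1=x-y_1$, $z_2=\varphi_h(x)-y_2$ and
\[
v=8(z_1^2+z_2^2+2\nu^2H)/r^2 .
\]
On $\X$ we have $\G(z_1^2+z_2^2)=\nu^2(1+\varphi_h'^2)\le2\nu^2$. Hence $Z_t\ge8(z_1^2+z_2^2)/r^2$ along the run.

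Since $O_t$ is at least the second clock,
\[
\ell(t)-O_t\le|z_1|+|z_2|+2\nu^2 .
\]
On $E$, inequality \eqref{eq:bad} therefore gives $|z_1|+|z_2|\ge r/2$ at $\tau\wedge\tau_{safe}$. Thus $Z_\tau\ge1_E$, and $Z_0=64\nu^2N/r^2$.
\end{proof}

\end{document}
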